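# Constraint Tree Exploration without a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can learn a user's requirements by imposing candidate constraints and checking whether feedback refutes them. Li, Jiang, and Li (2026) showed that this takes $\widetilde O(H/(c\varepsilon^\beta))$ rounds for $H$ candidates. They assume that a region with optimality gap $\Delta$ is refuted with probability at least $c\Delta^\beta$, and that no gap lies in $(0,\varepsilon]$. We determine the cost of finding an $\varepsilon$-optimal profile without the second assumption, for every catalog of $N$ attribute profiles and up to a factor polynomial in $H$.

The answer depends on how much *more* often than $c\Delta^\beta$ a region can be refuted. If the excess is at most a constant factor $\kappa$, the minimax number of rounds is
$$\frac{\exp\sqrt{2\ln N\,\ln\kappa}}{c\varepsilon^\beta}.$$
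If refutation probabilities are bounded only by a smaller power $\Delta^\alpha$, the numerator becomes $N^{(1+o(1))\ln(\beta/\alpha)/\ln\ln N}$. With no upper bound it becomes $N$. All three rates follow from one formula, and one lookahead algorithm attains them without knowing $\kappa$ or $\alpha$. The lower bound holds for all learners, including those that read the raw feedback.

## 1 Introduction

A recommender that tries out the requirement "comedy" learns something when the user objects. A badly wrong requirement draws objections quickly, while a slightly wrong one may survive for a long time. Objections also need not track utility exactly: a user may complain about the wrong genre twice as often as about an equally costly wrong decade.

Li, Jiang, and Li (2026) model this interaction as search in a tree of constraint sets. Their algorithm TRACE commits to a constraint once it has survived a fixed number of tests. The analysis assumes *$\varepsilon$-separation*: adding a constraint either keeps an optimal action or loses more than $\varepsilon$ in utility. They compare this condition to a suboptimality gap. In bandit problems, a gap assumption can be dropped by asking only for an $\varepsilon$-optimal arm (Even-Dar et al., 2006). We ask whether the same is true here.

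> *Without separation, how many rounds of falsification are needed to find an $\varepsilon$-optimal solution?*

The difficulty is that errors compound. Suppose refutation probabilities lie between $\Delta$ and $\kappa\Delta$, and a test certifies that a region has gap below $\mu$. Its best subregion may still be refuted at a rate close to $\kappa\mu$, so the next test can certify only a gap below $\kappa\mu$. The learner can lose this factor less often by imposing many constraints at once, but it then has many more regions to compare. Early tests must be accurate and are expensive, whereas late tests are cheap. The best schedule therefore looks further ahead as it descends. We prove that no other strategy, including backtracking, is better by more than a polynomial factor.

The table shows the resulting number of rounds for $d$ binary attributes, in units of $1/(c\varepsilon^\beta)$. Here $q$ is the refutation probability of a region with gap $\Delta$. Every row assumes $q\ge c\Delta^\beta$, and $q=0$ when $\Delta=0$.

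| Additional condition | Rounds |
|---|---|
| $\varepsilon$-separation (Li et al., 2026) | $\widetilde O(d)$ |
| $q\le\kappa c\Delta^\beta$ with $\kappa=1+O(\log^2 d/d)$ | $\mathrm{poly}(d)$ |
| $q\le\kappa c\Delta^\beta$ with fixed $\kappa>1$ | $2^{\sqrt{2d\log_2\kappa}\,\pm\, O(\log d)}$ |
| $q\le\kappa c\Delta^\alpha$ with $\alpha<\beta$, all parameters fixed | $2^{(1+o(1))\,d/\log_{\beta/\alpha}d}$ |
| None | $2^{d\,\pm\, O(\log d)}$ |

Our contributions are as follows. *First,* we give an algorithm that needs no separation and adapts to the unknown calibration of the feedback. *Second,* we prove a lower bound that matches it, up to a polynomial factor, on every catalog. *Third,* we show that with binary attributes and any fixed $\kappa>1$, an optimal learner must test superpolynomially many constraint sets, and feedback that names violated constraints gives a superpolynomial saving.

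The closest earlier result is that of Golovnev et al. (2023) on branch-and-bound with a noiseless approximate oracle. We use two of their ideas, as explained in Appendix A.

## 2 Problem Formulation and Accuracy Ladder

We use the model of Li et al. (2026) with attribute–value constraints, as in their entity-deduction and Mastermind tasks.

### 2.1 Falsification over a catalog

**Actions and constraints.** A finite action space $\mathcal X$ carries an unknown utility $U:\mathcal X\to[0,1]$ with maximum $U^*$. Each action has a known *profile* in $A_1\times\dots\times A_d$. The *catalog* $\mathcal Z$ is the set of profiles that occur, and it may be any subset of this product. The candidate constraints are the statements "attribute $i$ equals $a$". We write
$$N=|\mathcal Z|\ge4,\qquad H=\sum_i|A_i|,\qquad n=\lceil\log_2N\rceil\le H .$$
Every optimal action satisfies an unknown set $C^*$ of $K$ latent constraints.

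**Nodes.** A *node* $v$ is a constraint set $C_v$ satisfied by at least one action. Its *region* $\mathcal X_v$ is the set of such actions, and its *gap* is $\Delta(v)=U^*-\max_{x\in\mathcal X_v}U(x)$. Its *size* $|v|$ is the number of profiles in its region. The root is the empty set, and a *leaf* is a node of size one.

**Feedback.** In each round the learner plays an action $x$ and receives an independent message $f\sim P_x$. It has a generator $Q_C$ supported on the region of $C$, and a binary detector $\mathrm{Viol}(f;C)$. To *test* $v$ for one round is to play $x\sim Q_{C_v}$. The node is *refuted* if $\mathrm{Viol}(f;C_v)=1$, and $q_v$ denotes the probability of this event.

**Assumption 1** (Refutational feedback; Li et al., 2026). There are $c\in(0,1]$ and $\beta>0$ such that $q_v=0$ whenever $\Delta(v)=0$, and $q_v\ge\phi(\Delta(v))$ for every node, where $\phi(s)=cs^\beta$.

**Objective.** Fix $\varepsilon>0$ with $\varepsilon^\beta\le1/2$. The learner must return an *$\varepsilon$-good leaf*, meaning a leaf with $\Delta(v)<\varepsilon$. When utility depends only on the profile, this is the same as simple regret below $\varepsilon$. Under $\varepsilon$-separation, an $\varepsilon$-good leaf has gap zero and so satisfies $C^*$. The objective then implies the coverage objective of Li et al., and equals it when $C^*$ fixes every attribute.

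### 2.2 Calibration and the accuracy ladder

**Calibration.** For $\kappa\ge1$ and $0<\alpha\le\beta$, an instance is *$(\kappa,\alpha)$-calibrated* if it satisfies Assumption 1 and
$$q_v\le\psi(\Delta(v))\ \text{ for every node } v,\qquad \psi(s)=\kappa cs^\alpha .$$
There are finitely many nodes, so every instance satisfying Assumption 1 is calibrated for some $\kappa$.

Let $T^*$ be the least budget with which some learner returns an $\varepsilon$-good leaf with probability at least $2/3$ on every $(\kappa,\alpha)$-calibrated instance with catalog $\mathcal Z$. The learner knows everything except $U$, $C^*$, and the laws $P_x$. We count only interaction rounds.

**The ladder.** Put $\rho=\beta/\alpha\ge1$ and define
$$g(\mu)=\phi(\psi^{-1}(\mu))=c\Big(\frac{\mu}{\kappa c}\Big)^{\rho},\qquad \lambda_0=c\varepsilon^\beta,\qquad \lambda_{j+1}=g(\lambda_j).$$
The map $g$ is increasing and $g(\mu)\le\mu$ on $(0,c]$, so the $\lambda_j$ are nonincreasing. If $q_v\le\lambda_{j+1}$, then every refinement $u$ of $v$ that keeps its best action has $q_u\le\lambda_j$. Thus $\lambda_j$ is the accuracy required when $j$ further refinements remain.

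**The characteristic budget.** With $b$ rounds one can test about $b\lambda_j$ nodes at accuracy $\lambda_j$, and so shrink a region by that factor. Reaching a leaf in $J$ steps requires the product of these factors to be $N$. This suggests the quantity
$$B=\min_{1\le J\le n}\Big(\frac{N}{\lambda_0\lambda_1\cdots\lambda_{J-1}}\Big)^{1/J}.\tag{1}$$

## 3 Lookahead Algorithm for Constraint Exploration

The algorithm, LADDER, takes the catalog, $\lambda_0$, and a confidence parameter $\delta\in(0,1)$. It uses the thresholds
$$\mu_i=(1-\eta)^i\lambda_0\quad(i\ge0),\qquad \eta=\frac1{4n^2}.$$

**Splitting.** For $w\ge1$, the procedure $\mathrm{Split}(v,w)$ starts from the family $\{v\}$. For $i=1,\dots,d$ in turn, it replaces each member of size greater than $\max\{1,|v|/w\}$ by its nonempty refinements according to the value of attribute $i$. It uses no feedback.

**Testing.** The procedure $\mathrm{Test}(u,\mu)$ tests $u$ for
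$$m=\Big\lceil \frac{8\ln(2k^2/\delta)}{\eta^2\mu}\Big\rceil$$
rounds, where this is the $k$-th call to Test in the run. The node *passes* if it is refuted at most $(1-\eta/2)\mu m$ times.

**Algorithm 1** (LADDER).

```
for b = 1/λ₀, 2/λ₀, 4/λ₀, ... do
    V ← {root}
    for each i ≥ 0 with b·μᵢ ≥ 1, in decreasing order of i, do
        run Test(u, μᵢ) for every v ∈ V and every u ∈ Split(v, b·μᵢ)
        if some node passed then
            u ← a passing node of smallest size
            if |u| = 1 then return u
            V ← V ∪ {u}
```

**Adaptation.** Within a phase $b$, thresholds loosen and splits widen, so the cost of expanding one node stays roughly constant. The set $V$ keeps one node from each threshold at which some node passed. This lets a single sweep follow the correct ladder without knowing $\kappa$ or $\alpha$.

## 4 Theoretical Analysis

We show that (1) is the minimax cost up to a polynomial in $H$, and then evaluate it. All proofs are in Appendix B.

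### 4.1 Upper and lower bounds

**Theorem 1** (Upper bound). *On every $(\kappa,\alpha)$-calibrated instance, with probability at least $1-\delta$, LADDER returns an $\varepsilon$-good leaf within*
$$O\big(B\cdot Hn^{10}\log(HN/\delta)\big)$$
*rounds. The implied constant is absolute.*

The lower bound also accounts for the number $M$ of distinct nodes tested. For a learner that chooses actions directly, without the generators, take $M=T$.

**Theorem 2** (Lower bound). *Fix any catalog and integers $T,M\ge1$. Suppose a learner uses at most $T$ rounds, tests at most $M$ distinct nodes, and returns an $\varepsilon$-good leaf with probability at least $2/3$ on every $(\kappa,\alpha)$-calibrated instance with this catalog. Then*
$$\prod_{j\ge0:\ T\lambda_j>1/8}\Big(272H\min\{M,\,T\lambda_j\}\Big)>N.\tag{2}$$
*In particular, $T>B/(272H)$.*

Since $n\le H$, the two theorems give
$$\frac{B}{272H}<T^*\le O(H^{12}B).$$
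We have not optimized the polynomial factor. Apart from that factor, the shape of the catalog is irrelevant and only its size matters.

The hard instances have a unique optimal profile, which $C^*$ specifies completely, and utility depends only on the profile. Every refutation is truthful, and adding constraints never lowers $q_v$. The bound applies even if the learner reads the raw messages and evaluates the detector on arbitrary constraint sets.

### 4.2 Rates

**Corollary 3** (Three regimes). *Let $\Lambda=c\varepsilon^\beta B$.*

1. *If $\alpha=\beta$, then $\Lambda=\min_{1\le J\le n}N^{1/J}\kappa^{(J-1)/2}$, and*
$$\kappa^{-1/2}\exp\sqrt{2\ln N\ln\kappa}\ \le\ \Lambda\ \le\ 2\exp\sqrt{2\ln N\ln\kappa}.$$
*For $\kappa\le N$, the overhead $c\varepsilon^\beta T^*$ is polynomial in $H$ if and only if $\ln\kappa=O(\ln^2H/\ln N)$.*
2. *If $\alpha<\beta$, with $\alpha,\beta,\kappa,\varepsilon$ fixed and $N\to\infty$, then $\Lambda=N^{(1+o(1))\ln(\beta/\alpha)/\ln\ln N}$.*
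3. *We always have $\Lambda\le N$, with equality when $\kappa\ge N$.*

By part 3, under Assumption 1 alone, testing every leaf is optimal up to a polynomial in $H$. The reason is that large regions can all contain near-optimal actions and stay almost silent, while small regions are refuted at one common rate unless they contain the optimum.

## 5 Consequences

We apply the analysis to three questions about TRACE. **(Q1)** Can a longer test window replace separation? **(Q2)** Can any learner do well while testing few constraint sets? **(Q3)** How much does identification access help?

### 5.1 Longer windows do not suffice

TRACE-F, the falsification variant, proposes the untried constraints at its current node in random order. It commits to the first one that survives $m_{\exp}$ rounds without a refutation. When it runs out of candidates or budget, it samples an action from its current node.

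**Proposition 4.** *For all integers $r\ge2$ and $m_{\exp}\ge1$, there is an instance with catalog $[r]^2$ and $q_v=\Delta(v)$ on which TRACE-F has simple regret $1$ with probability at least $1-4/\sqrt r$, whatever its budget.*

### 5.2 Many constraint sets must be tested

**Corollary 5.** *If $\alpha=\beta$ and $\kappa>1$, every learner as in Theorem 2 satisfies*
$$T>\frac{\kappa^{\ln N/\ln(272HM)-1}}{8c\varepsilon^\beta}.$$

A learner that commits irrevocably and tests only children of its current node has $M\le dH$. On $\{0,1\}^d$ with fixed $\kappa>1$, any learner with $M=\mathrm{poly}(d)$ has overhead $2^{\Omega(d/\log d)}$. The overhead of LADDER is $2^{O(\sqrt d)}$.

### 5.3 Identification needs no separation

In the identification setting of Li et al., an extractor returns either nothing or a constraint in $C^*$ that the played action violates. Conditional on a refutation, it returns a constraint with probability at least $p_{\rm ext}$. The standard argument of accumulating counterexamples (cf. Angluin, 1988) gives the following.

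**Proposition 6.** *Under Assumption 1 and identification access, an $\varepsilon$-good leaf can be found with probability at least $1-\delta$ in*
$$(K+1)\Big\lceil\frac{\ln((K+1)/\delta)}{p_{\rm ext}\,c\varepsilon^\beta}\Big\rceil$$
*rounds.*

On $\{0,1\}^d$ with $K=d$ and constant $p_{\rm ext}$, the bounds of Li et al. for falsification and identification have the same order. Without separation, Theorem 2 and Proposition 6 put the two settings superpolynomially apart for every fixed $\kappa>1$.

## A Related Work

**Learning from language feedback.** Misra et al. (2024) and Xu et al. (2025) give guarantees for hindsight instructions and for elimination over a hypothesis class. Emamjomeh-Zadeh and Kempe (2017) study feedback that names a specific mistake. The constraint tree, Assumption 1, and the distinction between falsification and identification are due to Li et al. (2026), who prove upper bounds under separation.

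**Search with an approximate optimum oracle.** Golovnev et al. (2023) minimize a nonnegative function on $\{0,1\}^d$ with an oracle that reports the minimum over a set up to a factor $\kappa$. They show that the best approximation ratio with $M$ queries is essentially $\kappa^{d/\log M}$. Two of our ingredients come from that work: greedy descent by blocks, and random hard instances on which the oracle's answer is predictable from the size of the queried set. Corollary 5 is the sampling counterpart of their lower bound.

In their model a query returns a real number at unit cost. Our problem would then be solved by bisection, because the minimum gap is zero. Here a round reveals one bit, and a test costs more as its threshold shrinks. This leads to unequal blocks, to formula (1), and to a lower bound that charges each accuracy level separately.

For sampling problems, Sinclair and Jerrum (1989) showed that backtracking prevents constant-factor errors in subtree *counts* from compounding. Theorem 2 rules out such a repair for refutation probabilities.

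**Bandits on trees.** Hierarchical bandits observe rewards and rely on smoothness (Bubeck et al., 2011; Jerge and Jana, 2026). Sweeping over all scales to avoid knowing a parameter is familiar from optimistic optimization (Valko et al., 2013). Chen and Chen (2026) combine node evaluations of two fidelities whose errors are additive. We assume no smoothness, and the distortion we allow is multiplicative in the gap.

## B Complete Theoretical Analysis

Section B.1 proves three basic lemmas. Sections B.2 and B.3 prove Theorems 1 and 2. Sections B.4 and B.5 prove the remaining statements.

### B.1 Basic lemmas

**Lemma 7** (Splitting). *$\mathrm{Split}(v,w)$ returns at most $Hw$ nodes, each of size at most $\max\{1,|v|/w\}$. Their regions partition $\mathcal X_v$, so one of them has gap $\Delta(v)$.*

*Proof.* Every step preserves the partition. A final member above the size bound would have been refined by every attribute, and so would have size one, a contradiction. The members replaced at step $i$ are disjoint and have size greater than $|v|/w$, so there are fewer than $w$ of them. Step $i$ therefore creates at most $w|A_i|$ nodes. The output is either $\{v\}$ or consists of created nodes, so it has at most $Hw$ members. ∎

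Call a run of $\mathrm{Test}(u,\mu)$ *inaccurate* if $u$ passes although $q_u\ge\mu$, or fails although $q_u\le(1-\eta)\mu$.

**Lemma 8** (Accurate tests). *With probability at least $1-\delta$, no test in the run is inaccurate.*

*Proof.* Condition on the history before the $k$-th test. The number of refutations is $X\sim\mathrm{Bin}(m,q_u)$. If $q_u\ge\mu$, then $X$ stochastically dominates $\mathrm{Bin}(m,\mu)$, and the Chernoff bound gives
$$\Pr[X\le(1-\eta/2)\mu m]\le e^{-\eta^2\mu m/8}.$$
If $q_u\le(1-\eta)\mu$, failure requires $X-\mathbb EX\ge t:=\eta\mu m/2$. Since $\mathrm{Var}(X)+t/3\le\mu m$, Bernstein's inequality bounds its probability by $e^{-t^2/(2\mu m)}=e^{-\eta^2\mu m/8}$. Both bounds are at most $\delta/(2k^2)$, and these sum to less than $\delta$. ∎

**Lemma 9** (Realization). *Let $U:\mathcal Z\to[0,1]$ have a unique maximizer $z^*$, and let the numbers $q_v\in[0,1]$ vanish on nodes containing $z^*$. There is an instance with these utilities and refutation probabilities such that:*

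- *the action space, generators, and detector depend only on $\mathcal Z$;*
- *each action is labeled by a node $v$, and its feedback is one bit with mean $q_v$;*
- *$Q_{C_v}$ returns an action labeled $v$ whose profile is uniform in $v$.*

*Proof.* Let the actions be the pairs $(z,v)$ in which the profile $z$ satisfies $C_v$. One can think of this as a recommendation together with the attributes it advertises. This action has profile $z$ and utility $U(z)$. Let $Q_{C_v}$ be uniform on the actions labeled $v$, and let $C^*$ list all attributes of $z^*$.

The feedback on $(z,v)$ is "something in $C_v$ is wrong" with probability $q_v$, and is empty otherwise. The detector $\mathrm{Viol}(\cdot\,;C)$ fires on this message exactly when $C_v\subseteq C$, and never fires on the empty message. Testing $v$ then refutes it with probability $q_v$. The message is sent only if $z^*$ violates $C_v$, so it is truthful. ∎

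### B.2 Proof of Theorem 1

Work on the event of Lemma 8. A returned leaf $u$ has passed at a threshold $\mu_i\le\lambda_0$. Hence $\phi(\Delta(u))\le q_u<\phi(\varepsilon)$, and $u$ is $\varepsilon$-good. It remains to bound the number of rounds.

**Step 1: the optimal ladder.** Let $J$ attain the minimum in (1). Put $w_j=B\lambda_j$ and $P_j=w_0\cdots w_{j-1}$, with $P_0=1$. By (1), $P_j\le N$ for all $j\le n$, and $P_J=N$. Thus $w_0=P_1\le N$ and $w_{J-1}=P_J/P_{J-1}\ge1$, so
$$N\ge w_0\ge\dots\ge w_{J-1}\ge1.\tag{3}$$

Let $y_j=\lambda_j/c$. Then $y_{j+1}\le y_j^{\rho}$, and (3) gives $y_0^{\rho^{J-1}}\ge y_{J-1}\ge y_0/N$. Since $y_0=\varepsilon^\beta\le1/2$, it follows that
$$\rho^{J-1}\le n+1.\tag{4}$$

**Step 2: rounding to the thresholds.** Set $i_0=0$. For $0\le j<J-1$, let $i_{j+1}$ be the least index with
$$\mu_{i_{j+1}}\le g\big((1-\eta)\mu_{i_j}\big).\tag{5}$$
Since $g(\mu)\le\mu$, we have $i_{j+1}>i_j$. Minimality gives $\mu_{i_{j+1}}\ge(1-\eta)\,g((1-\eta)\mu_{i_j})$.

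Using $g(t\mu)=t^\rho g(\mu)$, induction yields $\mu_{i_j}\ge(1-\eta)^{a_j}\lambda_j$, where $a_0=0$ and $a_{j+1}=1+\rho(1+a_j)$. By (4), for $j\le J-1\le n-1$,
$$a_j=(1+\rho)\sum_{k<j}\rho^k\le2j\rho^j\le2n^2 .$$
As $(1-\eta)^{2n^2}\ge1/2$, we obtain
$$\mu_{i_j}\ge\lambda_j/2\qquad(0\le j<J).\tag{6}$$

**Step 3: any phase with $b\ge2B$ returns a leaf.** Suppose such a phase ends without returning. By (3) and (6), $b\mu_{i_j}\ge w_j\ge1$. The phase therefore visits $i_{J-1},\dots,i_0$, in this order.

Let $v_J$ be the root, so that $|v_J|=P_J$. We show by downward induction on $j<J$ that a node $v_j$ is selected at index $i_j$, with
$$|v_j|\le P_j,\qquad q_{v_j}<\mu_{i_j}.$$

When index $i_j$ is reached, $v_{j+1}$ belongs to $V$ and satisfies
$$\psi(\Delta(v_{j+1}))\le(1-\eta)\mu_{i_j}.$$
For the root, this holds because its gap is zero. For any other $v_{j+1}$, we have $\phi(\Delta(v_{j+1}))\le q_{v_{j+1}}<\mu_{i_{j+1}}$, and the inequality follows from (5) and $g=\phi\circ\psi^{-1}$.

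By Lemma 7, $\mathrm{Split}(v_{j+1},b\mu_{i_j})$ contains a node $u$ with $\Delta(u)=\Delta(v_{j+1})$ and
$$|u|\le\max\{1,P_{j+1}/w_j\}=P_j.$$
Calibration gives $q_u\le(1-\eta)\mu_{i_j}$, so $u$ passes. The selected node $v_j$ is no larger than $u$, and $q_{v_j}<\mu_{i_j}$ because it passed. This completes the induction.

At $j=0$ the selected node has size at most $P_0=1$ and is returned, a contradiction.

**Step 4: cost.** By (3), $1/\lambda_0\le B\le N/\lambda_0$. Every executed phase therefore has $b<4B$ and $b\lambda_0<4N$. A phase visits at most $L=1+\eta^{-1}\ln(4N)=O(n^3)$ indices, and $|V|\le L$ at the start of each.

For each index $i$ and each $v\in V$ there are at most $Hb\mu_i\le4HN$ tests. There are $O(n)$ phases, so the run makes $O(n^7HN)$ tests in total. A test at index $i$ thus lasts $O(n^4\log(HN/\delta)/\mu_i)$ rounds, and phase $b$ costs
$$O\big(L^2\cdot Hb\cdot n^4\log(HN/\delta)\big).$$
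Summing over the doubling values $b<4B$ proves the theorem. ∎

### B.3 Proof of Theorem 2

Let $J$ be the number of indices $j$ with $T\lambda_j>1/8$. These indices form an initial segment. For $j<J$ put
$$w_j=272H\min\{M,T\lambda_j\}>2,$$
and let $P_j=w_0\cdots w_{j-1}$, with $P_0=1$. If $J=\infty$, the product in (2) diverges and (2) holds. Otherwise, suppose for a contradiction that $P_J\le N$.

**Step 1: a random instance.** Give each profile an independent *rank* $\ell(z)\in\{0,\dots,J\}$ with
$$\Pr[\ell(z)\ge j]=\frac1{16P_{j-1}}\qquad(1\le j\le J).$$
Then choose an independent uniform profile $z^*$ and reset its rank to $\infty$. Let $\varepsilon_j=\phi^{-1}(\lambda_j)$ and $\varepsilon_\infty=0$, so that $\varepsilon_0=\varepsilon$ and $\psi(\varepsilon_{j+1})=\lambda_j$. Set
$$U(z)=1-\varepsilon_{\ell(z)}.$$
A leaf can be $\varepsilon$-good only if its profile has rank at least one.

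Let $s_0=1$ and $s_j=32HP_{j-1}$ for $1\le j\le J$. The *band* $j(v)$ of a node is the largest $j\le J$ with $s_j\le|v|$. It does not depend on the ranks. Define
$$q_v=\min\{\lambda_{j(v)},\ \psi(\Delta(v))\},$$
and realize the instance by Lemma 9. Both terms of the minimum are nondecreasing as constraints are added.

**Step 2: the instance is usually calibrated.** Let $E$ be the event that every node $v$ contains a profile of rank at least $j(v)$. A node in band $0$ always does. A node in band $j\ge1$ fails to do so with probability at most
$$\exp\big(-s_j/(16P_{j-1})\big)=e^{-2H}.$$
There are at most $2^H$ nodes and $H\ge2$, so $\Pr[E^c]\le(2e^{-2})^H\le1/12$.

On $E$ we have $\phi(\Delta(v))\le\lambda_{j(v)}$ for every node. Also $\phi\le\psi$ on $[0,1]$. Hence $\phi(\Delta(v))\le q_v\le\psi(\Delta(v))$, and the instance is $(\kappa,\alpha)$-calibrated. Averaged over the instance, the learner therefore succeeds with probability at least
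$$\frac23\cdot\frac{11}{12}=\frac{11}{18}.\tag{7}$$

**Step 3: few nodes are informative.** Call $v$ *exceptional* if $q_v\ne\lambda_{j(v)}$. We claim that every fixed node satisfies
$$\Pr[v\text{ is exceptional}]\le\frac18\Big(\frac1M+\frac1{T\lambda_{j(v)}}\Big).\tag{8}$$

If $j(v)=J$, then $T\lambda_J\le1/8$ and the right side is at least one.

Now let $j=j(v)<J$. If all ranks in $v$ are at most $j+1$, then $\psi(\Delta(v))\ge\psi(\varepsilon_{j+1})=\lambda_j$, and $v$ is not exceptional. A fixed profile has rank at least $j+2$ with probability at most
$$\frac1N+\frac1{16P_{j+1}}\le\frac{17}{16P_{j+1}}.$$
The first term accounts for $z^*$, and the inequality uses $P_{j+1}\le P_J\le N$. Since $|v|<s_{j+1}=32HP_j$, a union bound shows that $v$ is exceptional with probability at most
$$\frac{34H}{w_j}=\frac1{8\min\{M,T\lambda_j\}}.$$
This proves (8).

**Step 4: coupling.** Consider a reference environment in which an action labeled $v$ is refuted with probability $\lambda_{j(v)}$. Stop the learner if it would exceed either budget, and let it return an arbitrary leaf in that case. This does not change its behavior on calibrated instances.

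Run the learner in both environments with the same internal and generator randomness. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1)$. If the action in round $t$ has label $v_t$, refute it in the real run when $\xi_t<q_{v_t}$, and in the reference run when $\xi_t<\lambda_{j(v_t)}$. The reference run is independent of the ranks and of $z^*$.

Let $R$ be the set of labels refuted at least once in the reference run. Then $|R|\le M$. Summing over the rounds of that run gives
$$\mathbb E\sum_{v\in R}\frac1{\lambda_{j(v)}}\le\mathbb E\sum_{t}\frac{\mathbf 1\{\xi_t<\lambda_{j(v_t)}\}}{\lambda_{j(v_t)}}\le T,$$
because each summand on the right has conditional mean one given the past and $v_t$.

We always have $q_v\le\lambda_{j(v)}$. The first disagreement between the runs can therefore occur only at an exceptional node that the reference run refutes. By independence and (8),
$$\Pr[\text{the runs differ}]\le\mathbb E\sum_{v\in R}\frac18\Big(\frac1M+\frac1{T\lambda_{j(v)}}\Big)\le\frac14 .$$

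The leaf returned by the reference run has rank at least one with probability at most $1/16+1/N\le5/16$. The real run thus succeeds with probability at most $1/4+5/16=9/16$. This contradicts (7) and proves (2).

**Step 5: the bound on $T$.** Let $J'$ be the least index with $P_{J'}>N$. Every $w_j$ exceeds $2$ and $N\le2^n$, so $1\le J'\le n$. Then
$$(272HT)^{J'}\lambda_0\cdots\lambda_{J'-1}\ge P_{J'}>N,$$
and (1) gives $272HT>B$. ∎

### B.4 Proof of Corollary 3

Write $\nu=\ln N$ and $\gamma=\ln\kappa$.

*Part 1.* Here $\lambda_j=\lambda_0\kappa^{-j}$, so
$$\ln\Lambda=\min_{1\le J\le n}\Big\{\frac\nu J+\frac{(J-1)\gamma}2\Big\}.$$
The AM–GM inequality gives $\ln\Lambda\ge\sqrt{2\nu\gamma}-\gamma/2$.

For the upper bound take $J=\min\{n,\lceil\sqrt{2\nu/\gamma}\,\rceil\}$, with $J=n$ if $\gamma=0$. Then $\nu/J\le\ln2+\sqrt{\nu\gamma/2}$ and $(J-1)\gamma/2\le\sqrt{\nu\gamma/2}$.

When $\gamma\le\nu$, the lower bound is at least $(\sqrt2-\tfrac12)\sqrt{\nu\gamma}$. Hence $\ln\Lambda=O(\ln H)$ exactly when $\nu\gamma=O(\ln^2H)$. Theorems 1 and 2 transfer this to $c\varepsilon^\beta T^*$.

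*Part 2.* Put $t_j=\ln(c/\lambda_j)$. Then $t_0\ge\ln2$ and $t_{j+1}=\rho(t_j+\gamma)$. Since $\rho>1$, we have $S_J:=\sum_{j<J}t_j=\Theta(\rho^J)$, and
$$\ln\Lambda=\min_{1\le J\le n}\frac{\nu+S_J}{J}-t_0 .$$
The choice $J=\lfloor\log_\rho(\nu/\ln\nu)\rfloor$ gives $(1+o(1))\nu/\log_\rho\nu$.

Conversely, if $J\le\log_\rho(\nu\ln\nu)$, then $\nu/J\ge(1-o(1))\nu/\log_\rho\nu$. For larger $J$ we have $S_J/J=\Omega(\nu)$, because $\rho^J/J$ is eventually increasing.

*Part 3.* The term $J=1$ in (1) gives $\Lambda\le N$. If $\kappa\ge N$, then $\lambda_j\le\lambda_0/N$ for every $j\ge1$, so every term in (1) is at least $N/\lambda_0$. ∎

### B.5 Proofs for Section 5

*Proof of Proposition 4.* Let $p=r^{-1/2}$, and choose $\theta\in(0,1)$ with $(1-\theta)^{m_{\exp}}=p$. Set $U(1,1)=1$, $U(a,a)=1-\theta$ for $a\ne1$, and $U=0$ off the diagonal. Realize $q_v=\Delta(v)$ by Lemma 9.

First suppose the budget is unlimited. At the root, the two true constraints always survive. Each of the other $2r-2$ has gap $\theta$ and survives independently with probability $p$. With $X\sim\mathrm{Bin}(2r-2,p)$, the first commitment is to a true constraint with probability
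$$\mathbb E\frac2{X+2}\le2\,\mathbb E\frac1{X+1}\le\frac2{(2r-1)p}\le2p .$$
After a commitment to a wrong row or column, its off-diagonal children are always refuted. Its diagonal child is tested once and survives with probability $p$.

So with probability at least $1-3p$, the algorithm visits only the root and one wrong row or column. A finite budget only truncates this run. A sample from either node is diagonal with probability $1/r\le p$, and otherwise has regret $1$. ∎

*Proof of Corollary 5.* Let $J$ be the number of factors in (2). It is positive, and it is finite because $\kappa>1$. Each factor is at most $272HM$, so $J>\ln N/\ln(272HM)$. The last factor satisfies $T\lambda_0\kappa^{-(J-1)}>1/8$. ∎

*Proof of Proposition 6.* Maintain the set $W\subseteq C^*$ of extracted constraints. Choose any leaf whose profile satisfies $W$; the optimal profile shows that one exists. Test it for up to
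$$m=\Big\lceil\frac{\ln((K+1)/\delta)}{p_{\rm ext}\lambda_0}\Big\rceil$$
rounds. If a constraint is extracted, add it to $W$ and choose a leaf again. Otherwise return the leaf.

An extracted constraint is violated by an action that satisfies $W$, so it is new. Hence there are at most $K+1$ test windows. A leaf with gap at least $\varepsilon$ yields an extraction with probability at least $p_{\rm ext}\lambda_0$ in each round. It therefore survives its window with probability at most $\delta/(K+1)$, and a union bound over the windows completes the proof. ∎
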